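# How much depth can module criticality certify in a wide ReLU network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint network criticality of Chatterji, Neyshabur and Sedghi for fully connected ReLU classifiers of fixed depth, large width $N$ and Gaussian initialization. Suppose the inputs are well spread and a network has criticality at most $N^{k/(k+1)-\delta}$. We prove that the test error certified by its criticality is also attained, up to $o(1)$, by a network of quasi-polynomial size with only $k-1$ hidden layers on top of low-degree polynomials. This holds for every fixed depth and every training algorithm. Conversely, if the depth is at least $k+1$, criticality about $N^{k/(k+1)}$ suffices for any task solved with a margin by a small network with $k$ hidden layers. We give explicit tasks whose smallest criticality has exponent arbitrarily close to $1/2$ and, at an inverse-polynomial error tolerance, to $2/3$. We do not give such tasks for $k\ge3$.

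## 1 Introduction

Many modules of a trained deep network can be reset to their initial values at little cost (Zhang et al., 2019). Chatterji et al. (2020) turned this observation into a complexity measure. They move each module towards its initialization, add Gaussian noise, and record the smallest squared ratio of distance to noise that keeps the training error low. The resulting *network criticality* bounds the test error of the perturbed network. Their intuition was that low criticality confines a network to a small effective function class, and their aim was to explain why some architectures beat others.

Which function class is it? A PAC-Bayesian bound controls the size of the class but does not say what its members compute. In particular, it does not say whether a deep network of low criticality can benefit from its depth. Modules near initialization are still present, and the other modules can adapt to them. Chatterji et al. also report a puzzle in their Appendix D: on CIFAR10, widening a ResNet improves generalization but raises criticality.

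We answer the question for wide fully connected networks, up to one layer of polynomial features and a gap in size. The answer depends on the exponent of criticality relative to the width $N$, with thresholds at

$$N^{1/2},\quad N^{2/3},\quad N^{3/4},\quad\dots$$

Below the $k$-th threshold, criticality certifies only tasks that $k-1$ hidden layers can solve from polynomial features (Corollary 3.2). Just above it, criticality certifies every small network with $k$ hidden layers and a margin (Theorem 3.3). So criticality $N^a$ with $a<1$ accounts for at most $\lfloor 1/(1-a)\rfloor$ ordinary hidden layers of quasi-polynomial size, however many the architecture has. The limitation comes from a large deviation bound for Gaussian networks (Theorem 3.1), so it also applies to non-Gaussian posteriors with the same priors.

Gaussian PAC-Bayesian bounds for networks were developed by Langford and Caruana (2002), Dziugaite and Roy (2017) and Neyshabur et al. (2018). The qualitative picture at the lowest level is known: very wide networks behave like kernel machines (Neal, 1996; Jacot et al., 2018). Daniely et al. (2023) approximate a typical random network by a low-degree polynomial. Here we must control networks whose prior probability is as small as $\exp(-N^{1-\delta})$, and these can learn several layers of features. Our exponents resemble the tail regimes of Gaussian chaoses (Latała, 2006). Rubin et al. (2025) give heuristic scaling arguments for the prior cost of feature learning.

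Mostly frozen random networks are known to be expressive when the remaining parameters are unrestricted (Giannou et al., 2023; Williams et al., 2024; Liu et al., 2026). Our results limit how much depth can be used at bounded criticality.

**Notation.** We write $t_+=\max(t,0)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. Labels are $\pm1$. The test error is $\mathcal L_D(f)=\Pr_D[yf(x)\le0]$. On a sample $S$ of size $m$, $\mathcal L_S$ is the training error and $\mathcal L_{S,\gamma}$ is the fraction of points with $yf(x)\le\gamma$. Constants $c,C$ and all $o(1)$ terms depend only on the fixed parameters $d,k,\delta$. Throughout, $N$ is sufficiently large.

## 2 Towards a function class for criticality

### 2.1 Setting

A network with $d$ modules, input dimension $2\le n\le N$ and hidden width $N$ computes

$$f_\Theta(x)=\theta_d\big(\theta_{d-1}\cdots(\theta_1x)_+\cdots\big)_+\in\mathbb R .$$

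At initialization, $\theta_i^0$ has independent $\mathcal N(0,s_i^2)$ entries, where $s_1^2=2/n$ and $s_i^2=2/N$ for $i>1$. The final weights $\Theta^F$ are arbitrary.

**Definition 2.1 (Joint network criticality).** Let $\theta_i^\alpha=(1-\alpha_i)\theta_i^0+\alpha_i\theta_i^F$, and let $U$ add independent $\mathcal N(0,\sigma_i^2)$ noise to each entry of module $i$. Then

$$\mu'_\epsilon(\Theta^F)=\inf_{\substack{0\le\alpha_i\le1\\ e^{-N}\le\sigma_i\le1}}\Big\{\sum_{i=1}^d\frac{\alpha_i^2\|\theta_i^F-\theta_i^0\|_{\rm Fr}^2}{\sigma_i^2}\ :\ \mathbb E_U\,\mathcal L_S(f_{\Theta^\alpha+U})\le\epsilon\Big\}.$$

This is the quantity in the generalization bound of Chatterji et al. (2020, Corollary 3.3), with the floor $e^{-N}$ added for a union bound. Their experiments use a variant that perturbs one module at a time. Our lower bounds do not concern that variant.

**Definition 2.2 (Spread inputs).** A distribution $D$ is *spread* if its inputs lie in a set $\mathcal X$ of at most $\exp(N^{1/4})$ unit vectors, and two independent inputs satisfy $\Pr[|\langle x,x'\rangle|>1/2]\le N^{-2}$.

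The uniform distribution on the normalized cube is spread when $C\log N\le n\le N^{1/4}$. Nothing is assumed about the labels.

### 2.2 The shallow benchmark

Let $\operatorname{opt}_j^C(D)$ be the infimum of the test error over ReLU networks, with biases, such that:

- the inputs are the monomials in $x$ of degree at most $(\log N)^C$;
- there are $j$ hidden layers;
- the size and the weights are at most $\exp((\log N)^C)$.

For $j=0$ these are low-degree polynomial classifiers.

The following heuristic explains the exponents. In units of the noise, a module of criticality $\mu$ creates a signal of size $\sqrt\mu$. A later trained module reads that signal against noise from $N$ neurons, with gain $\sqrt{\mu/N}$. After $k$ hidden layers the signal is $\sqrt\mu\,(\mu/N)^{k/2}$, which becomes visible at $\mu=N^{k/(k+1)}$. The difficulty is to show that no use of the remaining random weights does better.

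## 3 Depth bounds based on module criticality

### 3.1 Low criticality certifies only shallow tasks

**Theorem 3.1.** Fix $d\ge2$, $k\ge1$ and $\delta>0$. There is a constant $C$ such that the following holds for every spread $D$. If the entries of $\Theta$ are independent centered Gaussians, with a common positive variance within each module, then

$$\Pr\big[\mathcal L_D(f_\Theta)<\operatorname{opt}_{k-1}^C(D)-o(1)\big]\le\exp\big(-N^{k/(k+1)-\delta}\big).$$

The proof, in Appendix A, replaces each hidden representation by a shallow proxy of slightly smaller norm. The missing norm acts as Gaussian noise and smooths the next layer. Ordinary neurons then become low-degree polynomials in the proxy and add no depth. Only a few neurons are large enough to escape the smoothing. Because they are few, they can be computed from a less accurate proxy that has one layer fewer.

**Corollary 3.2.** Fix $d\ge2$, $k\ge1$ and $\delta>0$. There is a constant $C$ such that the following holds for every spread $D$ and $m\ge8$. With probability at least $1-2/N$ over $\Theta^0$ and $S\sim D^m$, every $\Theta^F$ and $\epsilon$ with $\mu'_\epsilon(\Theta^F)\le N^{k/(k+1)-\delta}$ satisfy

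$$\operatorname{opt}_{k-1}^C(D)\ \le\ \epsilon+\sqrt{\frac{\mu'_\epsilon(\Theta^F)+C\log(mN)}{4m}}+o(1).$$

Up to the $o(1)$, the right side is the test error that criticality certifies. The left side involves only $k-1$ hidden layers. The depth $d$ affects the size of the shallow network but not its number of layers. The proof is in Appendix B.

### 3.2 Reaching the thresholds

**Theorem 3.3.** Fix $k\ge1$, $d\ge k+1$ and $\delta>0$. Let $S$ be any sample of unit inputs. Let $t(x)=A_{k+1}(\cdots(A_1x)_+\cdots)_+$ have hidden widths at most $M$ and $\|A_i\|_{\rm Fr}\le1$. Let $\gamma\in(0,1]$, and suppose

$$R^2:=N^{k/(k+1)+\delta}\,(M/\gamma^2)^{1/(k+1)}\le N .$$

With probability at least $1-1/N$ over $\Theta^0$, some $\Theta^F$ has $\mu'_\epsilon(\Theta^F)\le CR^2$ for $\epsilon=\mathcal L_{S,\gamma}(t)+1/N$. Only its last $k+1$ modules differ from initialization.

The proof is in Appendix C. When $M/\gamma^2=N^{o(1)}$, the exponent matches Corollary 3.2.

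## 4 Two explicit tasks

Let $\xi$ be uniform on $\{\pm1\}^\ell$ and $x=(1,\xi)/\sqrt{\ell+1}$. *Parity* has label $y=\prod_i\xi_i$. For the *generalized inner product* $\mathrm{GIP}_K$, split the bits into groups of size $K$, and let $y=-1$ exactly when an odd number of groups consist entirely of ones.

**Theorem 4.1.** Fix $d\ge3$ and $\delta>0$. There are $\nu>0$ and $K$ such that the following holds when $\ell$ is the least multiple of $K$ above $N^\nu$. In each case, the probability over $\Theta^0$ and $S$ is at least $1-3/N$.

1. For parity, with $m\ge N$ and $1/N\le\epsilon\le0.49$,
$$N^{1/2-\delta}\le\inf_{\Theta^F}\mu'_\epsilon(\Theta^F)\le N^{1/2+\delta}.$$
2. For $\mathrm{GIP}_K$, with $m\ge N^2$ and $\epsilon=N^{-1/2}$,
$$N^{2/3-\delta}\le\inf_{\Theta^F}\mu'_\epsilon(\Theta^F)\le N^{2/3+\delta}.$$

The proof is in Appendix D. Both tasks are solved exactly by networks of size polynomial in $\ell$. Criticality nevertheless charges a power of the width, and no choice of weights avoids the charge.

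## 5 Conclusion

For wide ReLU networks of fixed depth on spread inputs, the exponent of joint criticality limits the depth of the tasks that it can certify. The measure therefore registers depth, but it also penalizes width on tasks that need learned features. Explicit separations at the thresholds $k\ge3$ appear to require new lower bounds for threshold circuits (compare Vardi and Shamir, 2020). Convolutional and residual architectures remain open.

# Appendix

## A Proof of Theorem 3.1

By homogeneity, we may take all weights to be standard Gaussian. We may also assume $\delta\le1/4$. Put

$$u=\lceil N^{k/(k+1)-\delta}\rceil\ge\log|\mathcal X|,\qquad \eta=\sqrt{u/N}.$$

The symbol $\Lambda$ denotes a bound $(\log N)^C$ that may change from line to line. *Quasi-polynomial* means at most $e^\Lambda$. An event is *likely* if it fails with probability $O(e^{-2u})$. We intersect $O(\log N)$ likely events, so the total failure probability is at most $e^{-u}$.

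Norms $\|\cdot\|_p$ are taken under $D$, and $\|a\|_{\rm sg}=\inf\{t:\mathbb E_De^{a^2/t^2}\le2\}$. For vector-valued $\rho$, define

$$\|\rho\|_{\rm op}=\sup_{|v|=1}\|\langle v,\rho\rangle\|_2 .$$

For scalar $\lambda$, the norm $\|\lambda\rho\|_{\rm op}$ is at most $\|\lambda\|_\infty\|\rho\|_{\rm op}$, and also at most $\|\lambda\|_2\sup_x|\rho(x)|$.

Let $\psi_0(x)=x$, and let $\psi_l(x)$ be the $l$-th hidden representation scaled to unit length. A *$\kappa$-proxy* for a unit map $\psi$ is a map $\chi$ with

$$\|\psi-\chi\|_{\rm op}\le\kappa,\qquad |\chi(x)|^2\le1-s\quad\text{for all }x,$$

where the *slack* $s$ lies in $[1/\Lambda,1/2]$. We always take $N^{-1/2}\le\kappa\le2$. The zero map is a $1$-proxy.

### A.1 Replacing a representation by a proxy

Let $\phi$ be $1$-Lipschitz; it may depend on the data point. With $g\sim\mathcal N(0,1)$, put

$$F_\phi(a,b)=\mathbb E_g\,\phi(a+\sqrt b\,g),\qquad R_w=\phi(\langle w,\psi\rangle)-F_\phi(\langle w,\chi\rangle,1-|\chi|^2).$$

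**Lemma A.1.** Let $\chi$ be a $\kappa$-proxy for $\psi$ and let $w$ be standard Gaussian. For each fixed $h$ with $\|h\|_2\le1$, the variable $\mathbb E_D[hR_w]$ is centered and $\Lambda\kappa$-subgaussian.

*Proof.* Both terms of $R_w$ have mean $\mathbb E\phi(g)$, so the variable is centered. Write $F=F_\phi$. Gaussian integration by parts gives

$$F_b=F_{aa}/2,\qquad |F_a|\le1,\qquad |F_{aa}|\le b^{-1/2},\qquad |F_{aaa}|\le2/b .$$

Let $\rho=\psi-\chi$ and $\chi_t=\chi+t\rho$. By concavity, $b_t:=1-|\chi_t|^2\ge(1-t)s$. For a vector field $V$, write $\partial^*V=\langle w,V\rangle-\operatorname{div}V$. Differentiating $F(\langle w,\chi_t\rangle,b_t)$ in $t$ gives

$$\mathbb E_D[hR_w]=\int_0^1\partial^*V_t\,dt,\qquad V_t(w)=\mathbb E_D\big[h\,F_a(\langle w,\chi_t\rangle,b_t)\,\rho\big].$$

Fix $t$, and put $V=V_t$ and $b=(1-t)s$. Let $H_\tau G(w)=\mathbb E\,G(w+\sqrt\tau w')$, where $w'$ is an independent standard Gaussian. The operator norm bound on $\rho$ gives

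$$\sup|V|\le\kappa,\qquad\sup|V-H_\tau V|\le\kappa\sqrt{\tau/b}.$$

For any bounded field $G$,

$$\partial^*H_\tau G(w)=\mathbb E_{w'}\big\langle w-w'/\sqrt\tau,\ G(w+\sqrt\tau w')\big\rangle .$$

The vectors $w-w'/\sqrt\tau$ and $w+\sqrt\tau w'$ are independent. By Jensen's inequality, $\partial^*H_\tau G$ is therefore subgaussian with constant $\sqrt{1+1/\tau}\,\sup|G|$.

Let $J=\lceil2\log_2N\rceil$ and $\tau_i=2^{-i}$, and decompose

$$V=H_1V+\sum_{i=1}^JH_{\tau_i}(V-H_{\tau_i}V)+(V-H_{\tau_J}V).$$

Under $\partial^*$, each of the first $J+1$ terms is $C\kappa b^{-1/2}$-subgaussian. The last term becomes

$$\mathbb E_D\,h\big[(F_a-H_{\tau_J}F_a)\langle w,\rho\rangle-(F_{aa}-H_{\tau_J}F_{aa})\langle\chi_t,\rho\rangle\big].$$

The first difference is at most $\sqrt{\tau_J/b}$. The second is at most $2\min(b^{-1/2},\sqrt{\tau_J}/b)\le2\tau_J^{1/4}b^{-3/4}$. So the last term has subgaussian norm at most $CN^{-1/2}b^{-3/4}$. These bounds are integrable in $t$, and their total integral is at most $\Lambda\kappa$. ∎

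**Lemma A.2.** Let $R_i=R_{w_i}$ for independent standard Gaussians $w_1,\dots,w_N$, and let $u\le q\le N$. It is likely that every unit vector $a$ with at most $q$ nonzero entries satisfies

$$\Big\|\sum_ia_iR_i\Big\|_2\le\Lambda(\kappa\sqrt q+1).$$

*Proof.* We have $\|R_i\|_2\le1+\|\langle w_i,\rho\rangle\|_2$. The last norm is $\kappa$-Lipschitz in $w_i$ and has mean at most $2$. So it is likely that $\max_i\|R_i\|_2\le C(1+\kappa\sqrt u)$.

Fix $a$ and let $Z_j=\sum_{i\le j}a_iR_i$. Then

$$\|Z_j\|_2^2=\sum_{i\le j}a_i^2\|R_i\|_2^2+2\sum_{i\le j}a_i\,\mathbb E_D[R_iZ_{i-1}].$$

Stop when $\|Z_j\|_2$ first exceeds a level $L$. By Lemma A.1, the stopped second sum is a martingale whose increments are conditionally $|a_i|\Lambda\kappa L$-subgaussian. It is at most $\Lambda\kappa L\sqrt t$ with probability $1-e^{-t}$.

Take $t=q\log(5N)+2u$, and let $L$ be a large multiple of $\Lambda\kappa\sqrt t+1$. The identity then shows that $L$ is never exceeded. A union bound over the supports, and over a $1/2$-net on each support, finishes the proof. ∎

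### A.2 Smooth gates add no depth

A *circuit* has depth $O(1)$, has $N^{O(1)}$ gates, and takes the coordinates of $x$ as inputs. All gate values are $N^{O(1)}$. There are three kinds of gates.

- *Arithmetic gates* are affine combinations with coefficients $N^{O(1)}$, or products of two values.
- *Smooth gates* are $F(a,b)$, where $\|a\|_{\rm sg}\le\Lambda$ and $b$ takes values in $[s,1]$. The function $F$ is holomorphic and bounded by $\Lambda(1+|a|)$ on the complex $1/\Lambda$-neighborhood of $\mathbb R\times[s,1]$.
- *Rough gates* are $N^{O(1)}$-Lipschitz functions of $O(1)$ values.

The *level* of a circuit is the largest number of rough gates on a path.

Suppose $\phi(0)=0$. The heat kernel formula shows that $F_\phi(a,b)$, with $b\ge1/\Lambda$, is a smooth gate whenever $\|a\|_{\rm sg}\le\Lambda$. Without the condition on $a$, it is still a rough gate.

**Lemma A.3.** Let $G$ be computed by a circuit of level $j$, and let $\log N\le p\le\Lambda$. Some network $\tilde G$ as in Section 2.2, with $j$ hidden layers and a suitable $C$, satisfies $\|G-\tilde G\|_p\le e^{-p}$.

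*Proof.* Let $\mathcal E_0$ consist of polynomials of degree $\Lambda$ with quasi-polynomial coefficients. Let $\mathcal E_{j+1}$ consist of real sums $\sum_tc_te^{iq_t}$ with real $q_t\in\mathcal E_j$, where the number of terms and the coefficients are quasi-polynomial. Each class is closed under polynomials of degree $\Lambda$ with quasi-polynomial coefficients.

Sines and cosines on a quasi-polynomial interval are uniformly approximated, to inverse quasi-polynomial error, by quasi-polynomially many ReLUs. So it suffices to approximate $G$ in $\mathcal E_j$. Insert identity rough gates so that every path from an input has exactly $j$ rough gates. We induct on the circuit depth, for all polylogarithmic $p$ at once.

Arithmetic gates follow from Hölder's inequality.

For a rough gate, extend it periodically from a box containing its range, and take a Fejér mean with uniform error $e^{-2p}$. This mean has quasi-polynomially many terms and remains $N^{O(1)}$-Lipschitz. Substitute sufficiently accurate approximations of the arguments.

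For a smooth gate, apply Bernstein's approximation theorem on $[-T,T]\times[s,1]$, for a polylogarithmic $T$. It gives a polynomial $P$ of degree $r\le\Lambda Tp$ with quasi-polynomial coefficients and error $e^{-2p}$. Here $\Lambda$ does not depend on $T$ or $p$. For $|a|>T$, Chebyshev's growth bound gives $|P|\le\Lambda T(2|a|/T)^r$, and hence

$$|P-F|^p\le(\Lambda T)^p\exp(\Lambda p^2|a|).$$

Take $T=\Lambda'p^2$ for a sufficiently large polylogarithm $\Lambda'$. Since $\|a\|_{\rm sg}\le\Lambda$, the region $|a|>T$ contributes at most $e^{-2p^2}$ to $\mathbb E_D|P-F|^p$.

Finally, substitute approximations of $a$ and $b$ into $P$. By Hölder's inequality, their $L^{rp}$ errors are multiplied by a fixed quasi-polynomial factor. The induction hypothesis with a larger $p$ absorbs that factor. ∎

Adding an identity rough gate after each input, the same proof yields an ordinary network on $x$ with $j+1$ hidden layers. This gives the count $\lfloor1/(1-a)\rfloor$ stated in the introduction.

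### A.3 Passing through one layer

Condition on a unit map $\psi$, and let $w_1,\dots,w_N$ be the rows of the next module. Put

$$z_i=\langle w_i,\psi\rangle,\qquad v=\frac2N\sum_i(z_i)_+^2,\qquad\psi^+=v^{-1/2}\sqrt{2/N}\,z_+ .$$

By Gaussian concentration and a union bound over $\mathcal X$, it is likely that $|v-1|\le C\eta$ everywhere and that the weight matrix has norm at most $4\sqrt N$. For any fixed map $\zeta$ with $|\zeta|\le1$, it is also likely that

$$\frac1N\sum_{i\in O}(1+|\langle w_i,\zeta(x)\rangle|)^2\le\Lambda\eta^2\quad\text{for all }x\text{ and all }|O|\le Cu\log N.\tag{1}$$

The map $w\mapsto\|\langle w,\zeta\rangle\|_{\rm sg}$ is $2$-Lipschitz with median $O(1)$. It thus exceeds $\log N$ with probability at most $N^{-4}$, so it is likely that

$$\#\{i:\|\langle w_i,\zeta\rangle\|_{\rm sg}>\log N\}\le u.\tag{2}$$

**Lemma A.4.** The following are likely.

(a) If $\chi$ is a $\kappa$-proxy and $\chi'$ is a $\kappa'$-proxy for $\psi$, then $\psi^+$ has a $\Lambda(\kappa+\eta\kappa')$-proxy. It is computed by arithmetic and smooth gates from $\chi$ and from rough gates $F_\phi(\langle w_i,\chi'\rangle,1-|\chi'|^2)$.

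(b) If $\psi(x)=x$, then $\psi^+$ has a $\Lambda\eta$-proxy of level $0$. It also has a $\Lambda N^{-1/2}$-proxy of level $1$, whose rough gates act on linear forms.

*Proof.* Let $\kappa^+$ denote the claimed accuracy. We treat $O(\log N)$ activations together: the ReLU $\phi_0$, and

$$\phi_T(z)=\int_0^z\min(t_+/T,1)\,dt\qquad(T=1,2,4,\dots,\ T\le N).$$

For each of them we construct functions $G_i^\phi$ such that

$$\|(\phi(z_i)-G_i^\phi)_i\|_{\rm op}\le\kappa^+\sqrt N,\qquad\sup_x\sum_i(G_i^\phi)^2\le CN,\qquad\sup_x\frac2N\sum_i(G_i^{\phi_0})^2\le1-s',\tag{3}$$

with $s'\ge1/\Lambda$. We then normalize.

*Construction for (a).* Let $O$ be the set in (2) for $\zeta=\chi$. Put

$$G_i^\phi=\begin{cases}F_\phi(\langle w_i,\chi\rangle,1-|\chi|^2),&i\notin O,\\ F_\phi(\langle w_i,\chi'\rangle,1-|\chi'|^2),&i\in O.\end{cases}$$

The gates outside $O$ are smooth. Apply Lemma A.2 to $\chi$ with $q=N$ and to $\chi'$ with $q=u$. This gives the first part of (3). The second part follows from the bound on the weight matrix.

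For the third part, let $a_t$ be the squared Hermite coefficients of $\sqrt2\phi_0$. They sum to $1$, and $a_1=1/2$. Therefore

$$2\,\mathbb E_wF_{\phi_0}(\langle w,\chi\rangle,1-|\chi|^2)^2=\sum_ta_t|\chi|^{2t}\le1-s/2 .$$

The square root of the corresponding average over all $N$ rows is $\sqrt{2/N}$-Lipschitz in the weights. So it is likely at most $\sqrt{1-s/2}+C\eta$ for every $x$. By (1), the rows in $O$ add at most $\Lambda\eta^2$. We may take $s'=s/4$.

*Construction for (b).* Let $\Omega=\log N$. Choose a smooth even multiplier with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Dilate it by $\Omega$ and use it to split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ in frequency. Then $|\phi^{\rm hi}|\le C$ and $\phi^{\rm lo}$ is $C$-Lipschitz. Moreover, $\phi^{\rm lo}$ is entire and bounded by $C(1+|z|)$ in a strip of width $1/\Omega$.

Smoothing $\phi^{\rm hi}$ by a Gaussian of variance in $[3/4,1]$ leaves a function bounded by $e^{-c\Omega^2}$. Indeed, the result is $\phi$ convolved with a kernel of integral zero. The Fourier transform of that kernel is a Gaussian cut off below $\Omega$, so its first absolute moment is at most $e^{-c\Omega^2}$.

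Put $h_i=\phi^{\rm hi}(z_i)$. Conditioning on $z_i(x)$ shows that $|\mathbb E_w h_i(x)h_i(x')|\le1/N$ when $|\langle x,x'\rangle|\le1/2$. Since $D$ is spread,

$$\mathbb E_w(\mathbb E_D[h_ih_j])^2=\mathbb E_{x,x'}(\mathbb E_wh_i(x)h_i(x'))^2\le CN^{-2}\qquad(i\ne j).$$

The Gram matrix of the $h_i$ thus has bounded diagonal, and its off-diagonal part has bounded expected squared Frobenius norm. So the event $\mathcal A=\{\|(h_i)_i\|_{\rm op}\le C\}$ has probability at least $1/2$.

We now use Talagrand (1995, Theorem 3.1.1). In a product space, except with probability $2^{-t}\Pr(\mathcal A)^{-2}$, all but $t$ coordinates of a random point agree with one of two points of $\mathcal A$. Take the rows as coordinates and $t=4u$. It is then likely that deleting $4u$ rows leaves operator norm at most $2C$.

Let $O$ contain the rows deleted for any activation, together with the set in (2) for $\zeta=x$. For $i\notin O$, put $G_i^\phi=\phi^{\rm lo}(z_i)$, which is a smooth gate. For $i\in O$, put $G_i^\phi=0$ at level $0$ and $G_i^\phi=\phi(z_i)$ at level $1$. With (1) and the bound on the weight matrix, this gives the first two parts of (3).

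For the slack, let $b(\omega)\in[0,1]$ be the high-pass multiplier and let $c_0=(2\pi)^{-1/2}$. Then

$$\phi_0^{\rm hi}(z)=-\frac1\pi\int_0^\infty b(\omega)\frac{\cos\omega z}{\omega^2}\,d\omega,\qquad\mathbb E[g_+\cos\omega g]=-\frac{c_0}{\omega^2}+O(\omega^{-4}).$$

Bound the Gaussian density by $c_0$ and apply Plancherel's identity to $\phi_0^{\rm hi}$. This gives

$$\mathbb E\phi_0^2-\mathbb E(\phi_0^{\rm lo})^2=2\mathbb E\phi_0\phi_0^{\rm hi}-\mathbb E(\phi_0^{\rm hi})^2\ge\frac{c_0}\pi\int_0^\infty\frac{(2-o(1))b-b^2}{\omega^4}\,d\omega\ge c\,\Omega^{-3}.$$

Concentration and (1) give the third part of (3), as in case (a).

*Normalization.* Let $T_i$ be the least power of two above $(1+\|z_i\|_{\rm sg})\log N$. By Bernstein's inequality, it is likely that $\sum_iT_i^2\le\Lambda N$.

We have $(z_i)_+^2=2T_i\phi_{T_i}(z_i)$ unless $z_i>T_i$, so the two sides differ by at most $1/N$ in $L^2$. Put

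$$\tilde v=\frac4N\sum_iT_i\,G_i^{\phi_{T_i}}.$$

Group the rows by the value of $T_i$ and apply (3) to each group. This gives $\|v-\tilde v\|_2\le\Lambda\kappa^+$ and $\|\tilde v\|_\infty\le\Lambda$.

Let $P$ be the Taylor polynomial of $t\mapsto(1+\beta\arcsin t)^{-1/2}$ of a large constant degree $r$, where $\beta$ is a small constant times $s'$. Define the smooth gate

$$\lambda(a)=P\big(\sin((a-1)/\beta)\big).$$

On the real line it is $C$-Lipschitz and satisfies $|\lambda|\le1+s'/4$. Since $|v-1|\le C\eta$, we also have $|\lambda(v)-v^{-1/2}|\le C(\eta/\beta)^{r+1}\le1/N$.

Set $\chi^+=\lambda(\tilde v)\sqrt{2/N}\,G^{\phi_0}$. It has slack at least $s'/4$, and

$$\|\psi^+-\chi^+\|_{\rm op}\le C\kappa^++\|v^{-1/2}-\lambda(\tilde v)\|_2\le\Lambda\kappa^+ .\qquad∎$$

### A.4 Completing the proof

We claim that for each $l\ge1$ and $0\le j<k$, the map $\psi_l$ has a proxy of level $j$ and accuracy $\Lambda(\eta^{j+1}+N^{-1/2})$. Lemma A.4(b) gives the case $l=1$. For the induction step, apply Lemma A.4(a) with $\chi$ of level $j$ and $\chi'$ of level $j-1$. When $j=0$, take $\chi'=0$, so that the rough gates are constants.

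Let $\chi$ be the proxy of level $k-1$ for $\psi=\psi_{d-1}$. Its accuracy $\kappa$ satisfies

$$\kappa\sqrt u\le\Lambda\big(u^{(k+1)/2}N^{-k/2}+\eta\big)\le N^{-c}.$$

Let $w$ be the last module; it is likely that $|w|\le N$. Put $a=\langle w,\chi\rangle$, $b=1-|\chi|^2$ and $\gamma=\sqrt s/\log N$. Let $\mathsf r(t)=\min(1,(-t/\gamma)_+)$, which lies below the zero-one loss. Apply Lemma A.1 with $\phi(z)=\gamma\,\mathsf r(yz)$ and $h=1$. It is likely that

$$\mathcal L_D(f_\Theta)\ge\mathbb E_D\,\mathsf r(y\langle w,\psi\rangle)\ge\mathbb E_{D,g}\,\mathsf r\big(y(a+\sqrt b\,g)\big)-o(1).$$

Since $b\ge s$, we have $\Pr_g[|a+\sqrt b\,g|\le\gamma]\le1/\log N$. Averaging over $g$, we find a number $t$ with $|t|\le\log N$ and

$$\Pr_D\big[y(a+t\sqrt b)\le\gamma\big]\le\mathcal L_D(f_\Theta)+o(1).$$

The function $a+t\sqrt b$ has level $k-1$, because $\sqrt b$ is a smooth gate. Lemma A.3 approximates it within $\gamma/2$ outside a set of probability $o(1)$. Hence $\operatorname{opt}_{k-1}^C(D)\le\mathcal L_D(f_\Theta)+o(1)$. ∎

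## B Proof of Corollary 3.2

Consider the priors $P_{\bar\sigma}=\mathcal N(\Theta^0,\bar\sigma^2)$, where each $\bar\sigma_i^2$ equals $e^{-t/N^2}$ for an integer $0\le t\le2N^3$. There are $N^{O(1)}$ of them.

Let $Q$ be the law of $\Theta^\alpha+U$ for a feasible point in Definition 2.1 with objective value $\mu$. Round each variance up to the grid. Since each module has at most $N^2$ entries,

$$\mathrm{KL}(Q\|P_{\bar\sigma})\le\mu/2+d .$$

The PAC-Bayesian theorem (Maurer, 2004) says that, with probability $1-\beta$, every $Q$ satisfies

$$\mathbb E_Q\mathcal L_D\le\mathbb E_Q\mathcal L_S+\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt m/\beta)}{2m}}.$$

A union bound over the grid gives, with probability $1-1/N$,

$$\mathbb E_Q\mathcal L_D\le\epsilon+\sqrt{\frac{\mu+C\log(mN)}{4m}}.\tag{4}$$

Let $E$ be the event in Theorem 3.1 with $\delta/2$ in place of $\delta$, and let $u=N^{k/(k+1)-\delta/2}$. Averaged over $\Theta^0$, each prior is a centered Gaussian of the kind covered by that theorem. By Markov's inequality, with probability $1-1/N$ every prior has $P_{\bar\sigma}(E)\le e^{-u/2}$. The data processing inequality then gives

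$$Q(E)\le\frac{\mathrm{KL}(Q\|P_{\bar\sigma})+\log2}{u/2}=o(1).\tag{5}$$

So $\mathbb E_Q\mathcal L_D\ge\operatorname{opt}_{k-1}^C(D)-o(1)$, and (4) finishes the proof. Inequality (5) uses only the divergence of $Q$, so it holds for non-Gaussian posteriors too. ∎

## C Proof of Theorem 3.3

Take $\alpha_l=1$, $\sigma_l=s_l$ and $\theta_l^F=\theta_l^0+\sqrt2s_lV_l$. The objective in Definition 2.1 is then $2\sum_l\|V_l\|_{\rm Fr}^2$.

Up to a positive factor, the perturbed module is $W_l+V_l$. Here $W_l=(W_l^0+U_l)/\sqrt2$, with $W_l^0=\theta_l^0/s_l$ and $U_l$ standard Gaussian. Write $h_0=x$ and $h_l=\sqrt{2/N}\,((W_l+V_l)h_{l-1})_+$.

Let $r=d-k-1$. Put $B_0=A_1^\top$ and $B_l=W_l^0B_{l-1}/\sqrt N$ for $l\le r$. Padding with zeros, set

$$V_l=0\quad(l\le r),\qquad V_{r+1}=2^rR\,B_r^\top,\qquad V_{r+i}=RA_i\quad(2\le i\le k+1).$$

The padding is possible because $R^2\le N$ forces $M\le N$. Except with probability $e^{-cN}$, we have $\|B_r\|_{\rm Fr}\le2$, and the objective is at most $CR^2$.

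Fix $x$ and a large constant $p$. Below, $O(\cdot)$ is an $L^p$ bound over the initialization and the noise. We have $|h_l|=O(1)$ and $\|B_l\|_{\rm Fr}=O(1)$.

For $l\le r$, given the earlier layers, $B_l^\top h_l$ is an average of $N$ independent vectors. Their mean is $\frac12B_{l-1}^\top h_{l-1}$, by Gaussian integration by parts. The Marcinkiewicz–Zygmund inequality gives

$$2^rB_r^\top h_r=A_1x+O(N^{-1/2}).$$

Let $t_i$ be the $i$-th preactivation of the target. Let $\zeta_i$ be the corresponding coordinates of the preactivation of module $r+i$. On these coordinates, the Gaussian matrix contributes $O(\sqrt M)$. Thus

$$\zeta_1=Rt_1+O(\sqrt M),\qquad\zeta_{i+1}=R\sqrt{2/N}\,A_{i+1}(\zeta_i)_++O(\sqrt M).$$

Since $R^2\le N$, the output is $R(R\sqrt{2/N})^k\,t(x)+O(\sqrt M)$.

If $yt(x)>\gamma$, the first term has the correct sign and has size at least $N^\delta\sqrt M$. The point is then misclassified with probability at most $CN^{-\delta p}\le N^{-3}$. Average over $S$ and apply Markov's inequality to the initialization. ∎

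## D Proof of Theorem 4.1

Take $\nu\le1/5$, so that the inputs are spread. We may assume $\delta\le1/6$.

**Upper bounds.** Parity is a piecewise linear function of $\sum_i\xi_i$, so one hidden layer computes it. For $\mathrm{GIP}_K$, one hidden layer computes the conjunctions and a second computes their parity. The constant coordinate supplies the biases. In both cases $M/\gamma^2=\ell^{O(1)}$, with an absolute exponent. Apply Theorem 3.3 with $\delta/2$ and a sufficiently small $\nu$.

**Lower bound for parity.** The sign of a polynomial of degree $o(\sqrt\ell)$ disagrees with parity on at least a fraction $1/2-o(1)$ of the cube (Aspnes et al., 1994). Thus $\operatorname{opt}_0^C(D)\ge1/2-o(1)$. Apply Corollary 3.2 with $k=1$.

**Lower bound for $\mathrm{GIP}_K$.** Let $r=\lceil1/\nu\rceil$ and $K=2r+1$. Use Appendix A with $k=2$, so that $u=\lceil N^{2/3-\delta}\rceil$ and $\eta\ge N^{-1/4}$. We show that a Gaussian network satisfies

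$$\mathcal L_D(f_\Theta)\ge N^{-1/3}\quad\text{with probability at least }1-e^{-u}.\tag{6}$$

Given (6), the argument for (5) shows that criticality at most $N^{2/3-2\delta}$ forces $\mathbb E_Q\mathcal L_D\ge N^{-1/3}/2$. But (4) gives $\mathbb E_Q\mathcal L_D\le2N^{-1/2}$. Renaming $\delta$ then proves the theorem.

*Step 1: high degrees are small.* Let $\Pi$ project onto polynomials of degree at most $r$ on the cube. We claim that it is likely that $\|(I-\Pi)\psi_l\|_{\rm op}\le C\eta$.

Let $\mathsf k(t)=\sum_ja_jt^j$, with the Hermite weights $a_j$ from Lemma A.4. This function is $1$-Lipschitz on $[-1,1]$. A variance bound at each layer gives

$$\mathbb E\big(\langle\psi_l(x),\psi_l(x')\rangle-\mathsf k^{\circ l}(\langle x,x'\rangle)\big)^2\le C/N.$$

The function $\mathsf k^{\circ l}(t)$ differs from its Taylor polynomial of degree $r$ by at most $|t|^{r+1}$. At $t=\langle x,x'\rangle$, this remainder has $L^2$ norm $O(N^{-1/2})$. The projection $I-\Pi$ annihilates the Taylor polynomial. Bounding the operator norm of the projected kernel by its Hilbert–Schmidt norm, we get $\|(I-\Pi)\psi_l\|_{\rm op}\le CN^{-1/4}$ with probability at least $3/4$.

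Consider the likely set where all weight matrices have norm at most $4\sqrt N$ and all normalizers $v$ exceed $1/2$. On it, $\|(I-\Pi)\psi_l\|_{\rm op}$ is $CN^{-1/2}$-Lipschitz in the weights. Lipschitz extension and Gaussian concentration prove the claim.

*Step 2: a proxy built from constant-degree polynomials.* Let $\chi$ be the proxy of level $0$ for $\psi_l$, with slack $s$, and let $q=\Pi\psi_l$. By Step 1, $\|\chi-q\|_{\rm op}\le\kappa_0:=\Lambda\eta$.

Start from $X_0=\mathcal X$. Given $X_t$, let $P_t$ project onto the eigenvectors of $\mathbb E_D[1_{X_t}\chi\chi^\top]$ with eigenvalue at least $\kappa_0^2N^\delta$. Its rank is at most $D(X_t)/(\kappa_0^2N^\delta)$.

Let $\vartheta_t\in[0,1]$ be a $\Lambda$-Lipschitz function of $|P_tq|^2$ that equals $1$ below $1-s/2$ and $0$ above $1-s/4$. Put $X_{t+1}=X_t\cap\{\vartheta_t<1\}$. On $X_{t+1}$ we have $|P_t(q-\chi)|\ge s/4$, so

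$$D(X_{t+1})\le16s^{-2}\kappa_0^2\operatorname{rank}P_t\le16s^{-2}N^{-\delta}D(X_t).$$

After $T=O(1)$ rounds, $D(X_T)\le1/N$. Define

$$\pi_t=\vartheta_t\prod_{t'<t}(1-\vartheta_{t'}),\qquad\chi^*=\sum_{t<T}\pi_tP_tq .$$

By convexity, $\chi^*$ has slack $s/4$. Each $\pi_t$ is supported on $X_t$, and $1-\sum_t\pi_t$ is supported on $X_T$. Writing $\chi-P_tq=(I-P_t)\chi+P_t(\chi-q)$ shows that $\chi^*$ is a $\Lambda\eta N^{\delta/2}$-proxy.

Both $\langle w,\chi^*\rangle$ and $|\chi^*|^2$ are $N^{O(1)}$-Lipschitz functions of $O(1)$ polynomials of degree at most $2r$, namely $\langle w,P_tq\rangle$ and $\langle P_tq,P_{t'}q\rangle$.

*Step 3: no correlation with the label.* Build the proxies of level $1$ by Lemma A.4, taking $\chi'=\chi^*$ at every layer. The final proxy $\chi$ has accuracy $\kappa$ with

$$\kappa\sqrt u\le\Lambda(\eta^2N^{\delta/2}+N^{-1/2})\sqrt u\le N^{-c}.$$

Let $w$ be the last module. All rough gates act on polynomials of degree less than $K$. So the proof of Lemma A.3 approximates $\langle w,\chi\rangle$ within $1/N$ in $L^1$ by a quasi-polynomial combination of functions $e^{iq}$, with $q$ real of degree less than $K$.

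Partition the bits into $K$ blocks according to their position within a group. Each $e^{iq}$ is a product of $K$ unimodular functions, each of which ignores one block. Applying Cauchy–Schwarz $K$ times, as in Babai et al. (1992), gives

$$|\mathbb E_D[ye^{iq}]|^{2^K}\le(1-2^{1-K})^{\ell/K}.$$

Hence $|\mathbb E_D[y\langle w,\chi\rangle]|\le2/N$.

Put $z=\langle w,\psi_{d-1}\rangle$. Apply Lemma A.1 to $\phi(z)=yz$ and to $\phi(z)=|z|$. It is likely that

$$|\mathbb E_D[yz]|\le N^{-c},\qquad\mathbb E_D|z|\ge c\sqrt s-N^{-c}\ge1/\Lambda .$$

It is also likely that $\sup_x|z|\le C\sqrt u$. Therefore

$$\mathcal L_D(f_\Theta)\ge\frac{\mathbb E_D|z|-\mathbb E_D[yz]}{2\sup_x|z|}\ge\frac1{\Lambda\sqrt u}\ge N^{-1/3},$$

which proves (6). ∎
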